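# Recovering a Game from the Long-Run Behavior of Regularized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

As the learning rate tends to zero, the stationary distribution of discounted exponential weights is governed by an energy that depends on the game and on the feedback noise. We ask whether this dependence can be inverted. We consider *algebraic* feedback: a nondegenerate finite mixture of Gaussians or point masses, with fixed weights, whose means and covariances are analytic semialgebraic functions of the strategies. This covers finite and episodic stochastic games under minibatch or Gaussian noise. For bounded coefficients and a known positive discount, we prove that the energy on any one of its wells determines both the law of the noise and the game, up to strategic equivalence. Any neighborhood of the ground state suffices. No genericity is required, and nothing is assumed about the attractors. If the coefficients are rational functions and the ground states are single linearly stable equilibria, any two distinct models can be told apart from polynomially many unordered snapshots of the mixed strategies, in the inverse learning rate. Identification fails for smooth games, for Euclidean gradient dynamics, and for state-dependent mixture weights. The proof combines the Ax–Schanuel theorem with an algebraic form of averaging.

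## 1 Introduction

*Suppose that we see where learning has settled, but never see it move.*
*How much of the game can we recover?*

Azizian, Cauvin, Iutzeler, Malick and Mertikopoulos [4] recently solved the forward problem for discounted exponential weights with noisy gradients. When there are finitely many metastable components, with finite transition costs, long-run play follows a Boltzmann–Gibbs law. Its energy levels are computed from the game and the noise, and play concentrates on the *ground state*, where the energy is lowest.

There are good reasons to expect the inverse problem to have no answer. The energy is one scalar function, while the game is a vector field. Rotation along the level sets of the energy leaves it unchanged. Moreover, a deep well may reflect either strong incentives or weak noise. Already in Matching Pennies with isotropic noise, exchanging the winner and the loser changes neither the equilibrium nor the limiting Gaussian fluctuations around it.

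Nevertheless, these ambiguities disappear for algebraic games and noise. The reason is easy to see in dimension one. Let $z$ be the log-odds of an action, $F$ its payoff advantage, $\sigma^2$ the variance of Gaussian noise, and $\lambda$ the discount. The energy $W$ satisfies

$$W'(z)=\frac{2\lambda}{\sigma^2}\,z-\frac{2F}{\sigma^2}.$$

If $F$ and $\sigma^2$ are algebraic functions of the strategy, then they are algebraic in $e^z$, and $z$ is not. So both coefficients can be read off from $W'$. In higher dimensions there is no such formula, and $W$ need not be differentiable. We show that the conclusion survives.

**Our contributions.** We work with a known discount $\lambda>0$ and the algebraic oracles of Assumption 1.

1. **One well determines the model.** If two oracles with bounded coefficients have the same energy on one well, they have the same law at every interior strategy profile (Theorem 1).
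2. **Rigidity of the Hamilton–Jacobi equation.** The equations of two distinct oracles, written in the dual variable, have no common convex solution on a set of positive measure (Theorem 2).
3. **Polynomially many snapshots suffice.** Consider bounded rational oracles whose ground states are single linearly stable equilibria. Any two can be distinguished from a number of samples polynomial in the inverse learning rate, with one exponent for all oracles of a given complexity (Theorem 3).
4. **The structure is needed.** Identification fails if we allow smooth payoffs, state-dependent mixture weights, or Euclidean updates (Proposition 1).

**Related work.** The process, its Hamiltonian and the notion of ground state are those of [4], which builds on Freidlin and Wentzell [8]. The Hamilton–Jacobi equation for the energy is classical. We rederive the form that we need, without the finiteness assumption of [4].

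Stationary laws do not determine drifts in general [10, 13], and the positive results closest to ours concern special models. For linear diffusions with known diagonal noise, Dettling et al. [7] show that a sparsity pattern gives global identifiability exactly when it has no two-way links. Games typically have such links. Dettmer, Nguyen and Berg [6] use third-order correlations to infer asymmetric Ising couplings from snapshots, and Theorem 3 shares their idea of using higher moments.

In game theory, the limits of inference from a quantal response equilibrium are well known [9]. Liao et al. [11] estimate the set of payoffs compatible with one. Aguirre Salazar et al. [1] fit $2\times2$ games to the stationary law of logit responses, and An and Du [2] recover payoff differences from time-ordered learning trajectories. We know of no earlier theorem that recovers an arbitrary finite game, together with unknown state-dependent noise, from stationary behavior near one attractor.

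Our main external tool is Ax's theorem [3]. The proof of Lemma C.4 is modeled on classical averaging over fast variables.

## 2 Problem setup and blanket assumptions

**2.1. Algebraic games.** As in [4], the space of strategy profiles $\mathcal X$ is a product of simplices, each controlled by one player. Player $i$ has payoff $u_i$ and individual gradient $v_i=\nabla_{x_i}u_i$. Two games are *strategically equivalent* if $u_i-u_i'$ does not depend on $x_i$, for every $i$.

Fix a reference action in each simplex, and index the remaining actions by $a=1,\dots,d$. If $\hat a$ is the reference action for $a$, set

$$X_a=x_a/x_{\hat a},\qquad z_a=\log X_a,\qquad F_a=v_a-v_{\hat a}.$$

Both $X\in(0,\infty)^d$ and $z\in\mathbb R^d$ are coordinates on the relative interior $\operatorname{ri}\mathcal X$.

We call a function on $\operatorname{ri}\mathcal X$ *algebraic* if it is real-analytic and semialgebraic in $x$, or equivalently in $X$. The payoffs of finite games and of Cournot oligopolies with linear prices are polynomial. Those of episodic stochastic games and Kelly auctions are rational. So all these games have algebraic gradients.

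**2.2. The learning process.** The players receive unbiased estimates $\hat v_n$ of $v(x_n)$ and update

$$y_{n+1}=y_n+\eta(\hat v_n-\lambda y_n),\qquad x_{n+1}=\operatorname{softmax}(y_{n+1}).$$

The discount $\lambda>0$ is fixed throughout, and $0<\eta<1/\lambda$. With $\xi_{n,a}=\hat v_{n,a}-\hat v_{n,\hat a}$, the update becomes

$$z_{n+1}=z_n+\eta(\xi_n-\lambda z_n).\tag{1}$$

Given the past, $\xi_n$ has a law $\nu_{x_n}$ with mean $F(x_n)$. We call the family $\nu=(\nu_x)$ the *oracle*. It records the noise and, through its mean, the strategic equivalence class of the game.

**Assumption 1 (Algebraic oracle).** There are a finite set $\Omega$ and constant probability weights $w_\omega$ such that

$$\nu_x=\sum_{\omega\in\Omega}w_\omega\,\mathcal N\big(m_\omega(x),\Sigma_\omega(x)\big),$$

where $m_\omega$ and $\Sigma_\omega\succeq0$ have algebraic entries. The covariance of $\nu_x$ is positive definite for every $x\in\operatorname{ri}\mathcal X$.

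We call the oracle *bounded* if all $m_\omega$ and $\Sigma_\omega$ are bounded functions.

Taking every $\Sigma_\omega=0$ gives oracles with finitely many i.i.d. seeds, such as minibatch sampling. A single component gives state-dependent Gaussian noise. Feedback obtained by sampling pure actions has state-dependent weights and is not covered.

## 3 Energies and large deviations

**3.1. The energy landscape.** We call $W\colon\mathbb R^d\to[0,\infty]$ an *energy* of $\nu$ if it has compact sublevel sets and, along some sequence $\eta\to0$, some stationary laws $\pi_\eta$ of (1) satisfy

$$-\inf_{\operatorname{int}A}W\le\liminf\eta\log\pi_\eta(A)\le\limsup\eta\log\pi_\eta(A)\le-\inf_{\bar A}W$$

for all Borel sets $A$. Under the assumptions of [4], the minima of $W$ over the metastable components are the normalized energy levels of that paper.

**Lemma 1.** *A bounded oracle has stationary laws. There is a constant $b$ such that all of them satisfy*

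$$\eta\log\int e^{\langle p,z\rangle/\eta}\,d\pi_\eta\le b(|p|+|p|^2)\quad\text{for all }p\in\mathbb R^d.\tag{2}$$

*Every sequence of stationary laws with $\eta\to0$ has a subsequence that defines an energy. Every energy grows superlinearly.*

The *ground state* of $W$ is the nonempty compact set $\{W=0\}$. A *well* is a bounded open set $U$ with $\inf_UW<\inf_{\partial U}W$. By lower semicontinuity, every bounded open neighborhood of the ground state is a well.

**3.2. The Hamilton–Jacobi equation.** The Hamiltonian of (1) is

$$H(z,p)=\log\sum_\omega w_\omega e^{\varphi_\omega(X,p)}-\lambda\langle z,p\rangle,\qquad \varphi_\omega=\langle m_\omega,p\rangle+\tfrac12\langle p,\Sigma_\omega p\rangle.\tag{3}$$

**Lemma 2.** *Let $W$ be an energy of a bounded oracle, and let $U$ be bounded and open. If $\langle p,\cdot\rangle-W$ has a finite maximum on $\bar U$, attained only at a point $z^\circ\in U$, then $H(z^\circ,p)=0$.*

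Both lemmas are proved in Appendix B.

## 4 Identification analysis and main results

**4.1. Recovering the model from one well.** Our main result is the following.

**Theorem 1.** *Let $\nu,\nu'$ be bounded algebraic oracles on $\mathcal X$, run with the same $\lambda>0$, and let $W,W'$ be energies of them. Suppose that $W'=W+\mathrm{const}$ on the closure of a well of $W$. Then $\nu_x=\nu'_x$ for all $x\in\operatorname{ri}\mathcal X$. In particular, the two games are strategically equivalent.*

The well may surround an equilibrium, a cycle or a chaotic set. Its shape determines the mean dynamics everywhere, and hence all the other attractors too.

Theorem 1 follows from a statement about Hamiltonians, in which boundedness plays no role.

**Theorem 2.** *Let $H,H'$ be the Hamiltonians of algebraic oracles $\nu,\nu'$ with the same $\lambda>0$. Let $\Psi$ be a finite convex function on an open convex subset of $\mathbb R^d$. If*

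$$H(\nabla\Psi(p),p)=H'(\nabla\Psi(p),p)=0$$

*on a set of positive Lebesgue measure, then $\nu=\nu'$.*

*Proof of Theorem 1.* Let $U$ be the well, and set $\Psi(p)=\max_{z\in\bar U}\{\langle p,z\rangle-W(z)\}$. This function is finite and convex. For small $p$, all maximizers lie in $U$. Each maximizer is a subgradient of $\Psi$, so for almost every $p$ it is unique and equals $\nabla\Psi(p)$. The maximizers for $W'$ are the same. Apply Lemma 2 to both oracles, and then Theorem 2. ∎

**4.2. Finitely many snapshots, and the limits of identification.** An energy describes exponentially rare events. Near a stable equilibrium, much more frequent events already separate models.

We say that an oracle has a *regular ground state* if there is a zero $z^*$ of $F-\lambda z$ such that:

- every energy vanishes only at $z^*$;
- all eigenvalues of the Jacobian of $F-\lambda z$ at $z^*$ have negative real part.

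An oracle has *complexity at most $r$* if $|\Omega|\le r$ and the entries of $m_\omega,\Sigma_\omega$ are quotients of polynomials in $x$ of degree at most $r$, with denominators that do not vanish on $\operatorname{ri}\mathcal X$.

**Theorem 3.** *For every $\mathcal X$, $\lambda>0$ and $r$, there is an integer $k\ge2$ with the following property. Let $\nu\ne\nu'$ be bounded algebraic oracles of complexity at most $r$ with regular ground states. Let $\pi_\eta,\pi'_\eta$ be any of their stationary laws. For small $\eta$, some test distinguishes $\pi_\eta$ from $\pi'_\eta$ with error at most $1/4$, using $O(\eta^{2-k})$ independent samples.*

The samples are mixed strategy profiles. The implied constant depends on the pair of oracles, and the proof does not give an explicit $k$.

The next result shows that the structure in Theorem 1 cannot simply be dropped.

**Proposition 1.** *Games that are not strategically equivalent can have the same energy on all of $\mathbb R^d$ in each of the following settings:*

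*(a) smooth payoffs with standard Gaussian noise;*

*(b) polynomial payoffs with Gaussian mixtures whose weights are affine in $x$;*

*(c) bilinear payoffs on $\mathbb R^2$ with standard Gaussian noise, when the softmax is replaced by the identity.*

**4.3. An application: Uniqueness of noise shaping.** Let $f$ be algebraic and let $h$ be the negative entropy, both written in the non-reference coordinates of $x$. Let $G$ be the Jacobian of these coordinates with respect to $z$. Section 4.3 of [4] steers a game with potential $f$ by Gaussian noise with covariance proportional to $G^{-1}$. With covariance $2G^{-1}$, the function $W=\lambda h-f$ solves $H(z,\nabla W)=0$, because $\nabla_zW=G(\lambda z-\nabla f)$.

No other algebraic oracle produces this solution.

**Corollary 1.** *Suppose that $W=\lambda h-f$ solves $H(z,\nabla W)=0$ near a nondegenerate local minimum, for some algebraic oracle $\nu$. Then $\nu=\mathcal N(\nabla f,2G^{-1})$. In particular, the game is a potential game with potential $f$.*

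*Proof.* Apply Theorem 2 to the local Legendre transform of $W$ and these two oracles. ∎

## A Appendix overview

Appendix B contains the large deviation estimates and the counterexamples. Appendix C proves a transcendence result, and Appendix D deduces Theorem 2 from it. Appendix E proves Theorem 3.

The idea behind Theorem 2 is as follows. Subtracting the two equations removes the term $\lambda\langle z,p\rangle$ and leaves a relation among $X$, $p$ and the exponentials $e^{\varphi_\omega}$. We rule out such a relation by counting transcendence degrees, with one contribution from each direction of $z$.

- If a direction is algebraic over these quantities, it contributes through Ax's theorem.
- If it is not, it can be sent formally to infinity. The discount then makes $X$ move infinitely faster than $p$ along the characteristics. Averaging over this motion produces an extra derivation, which contributes instead.

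## B Large deviation estimates

The proofs of Lemmas 1 and 2 use only that the weights, means and covariances are continuous and bounded. So they also apply to examples (a) and (b) below.

*Proof of Lemma 1.* For some constant $b_0$, we have $\log\int e^{\langle q,\xi\rangle}d\nu_x\le b_0(|q|+|q|^2)$ for all $x$ and $q$. Put $\rho=1-\eta\lambda$, so that

$$z_n-\rho^nz_0=\eta\sum_{j<n}\rho^j\xi_{n-1-j}.$$

Successive conditioning gives

$$\mathbb E\,e^{\langle p,\,z_n-\rho^nz_0\rangle/\eta}\le\exp\frac{b_0(|p|+|p|^2)}{\eta\lambda}.$$

The chain is therefore tight. It is also Feller, so it has a stationary law. Starting from any stationary law and applying Fatou's lemma gives (2).

By (2), the stationary laws are exponentially tight. Hence every sequence has a subsequence that satisfies a large deviation principle with compact sublevel sets [5, Lemma 4.1.23]. Finally, (2) and the large deviation lower bound give $W(z)\ge\langle p,z\rangle-b(|p|+|p|^2)$ for every $p$. ∎

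*Proof of Lemma 2.* Let $O$ be a small open ball around $z^\circ$. Let $\chi$ be a continuous function with values in $[0,1]$, compactly supported in $U$ and equal to $1$ near $\bar O$. Set

$$Z_\eta=\int\chi(z)\,e^{\langle p,z\rangle/\eta}\,d\pi_\eta,\qquad g_\eta(z)=\mathbb E\big[\chi(z_1)e^{\langle p,\xi_0-\lambda z\rangle}\mid z_0=z\big].$$

Stationarity says that

$$Z_\eta=\int g_\eta(z)\,e^{\langle p,z\rangle/\eta}\,d\pi_\eta.\tag{B.1}$$

The large deviation lower bound gives $\liminf\eta\log Z_\eta\ge\langle p,z^\circ\rangle-W(z^\circ)$. We split the integral in (B.1) into three parts.

- *Outside $U$.* A step from there into the support of $\chi$ requires $|\xi_0|\ge c/\eta$ for small $\eta$. This part is at most $e^{C/\eta-c'/\eta^2}=o(Z_\eta)$.
- *On $U\setminus O$.* Here $g_\eta$ is uniformly bounded. The maximum of $\langle p,\cdot\rangle-W$ on the compact set $\bar U\setminus O$ is below its value at $z^\circ$. By the large deviation upper bound, this part is $o(Z_\eta)$. So is the corresponding part of the integral that defines $Z_\eta$.
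- *On $O$.* Here $g_\eta\to e^{H(\cdot,p)}$ uniformly.

Dividing (B.1) by $Z_\eta$ gives $\inf_Oe^{H(\cdot,p)}\le1\le\sup_Oe^{H(\cdot,p)}$. Now shrink $O$. ∎

*Proof of Proposition 1.* Let $\Psi$ be the convex conjugate of an energy $W$. By superlinearity, the supremum that defines $\Psi$ is attained. Lemma 2, applied to large balls, gives $H(\nabla\Psi(p),p)=0$ almost everywhere. If $\Psi$ is a positive definite quadratic form, then every $z$ is the maximizer for some $p$, and so $W=\Psi^*$.

(a) Take two players with two actions each. Let $F(z)=\chi(|z|^2)(z_2,-z_1)$, with $\chi$ smooth and compactly supported. Integrating $F_i$ in $x_i$ gives smooth payoffs. Let $\nu=\mathcal N(F,I)$.

The transition density is positive, so the stationary law is unique, and hence rotation invariant. Thus $\nabla\Psi(p)$ is parallel to $p$, and the equation becomes $\lambda\langle\nabla\Psi,p\rangle=|p|^2/2$. Therefore $\Psi=|p|^2/(4\lambda)$ and $W=\lambda|z|^2$, for every $\chi$.

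(b) Take one player with two actions, $\lambda=1$ and $x=e^z/(1+e^z)$. Let

$$\nu_x=\mathcal N(0,2),\qquad\nu'_x=(1-x)\,\mathcal N(1,2)+x\,\mathcal N(-1,2).$$

The payoffs are $0$ and $x(1-x)$, and the Hamiltonians are

$$H=p^2-zp,\qquad H'=H+\log\frac{e^p+e^{z-p}}{1+e^z}.$$

For $p\ne0$, both are strictly monotone in $z$ and vanish at $z=p$. So both energies equal $z^2/2$.

(c) For the payoffs $\pm cz_1z_2$, the field is $F=c(z_2,-z_1)$. For small $\eta$, the stationary law of (1) is a centered isotropic Gaussian with variance $\eta/(2\lambda-\eta\lambda^2-\eta c^2)$. The energy is $\lambda|z|^2$, for every $c$. ∎

## C A transcendence theorem

**C.1. Preliminaries.** We use two standard facts about derivations in characteristic zero.

- A derivation from a subfield of $\mathbb C$ into $\mathbb C$ extends to $\mathbb C$. The extension is unique on algebraic elements.
- Suppose that $g$ is algebraic over $C(g_1,\dots,g_r)$ and that $\delta$ kills $C$. Then $\delta g$ is a linear combination of the $\delta g_i$. Its coefficients lie in $C(g_1,\dots,g_r,g)$ and do not depend on $\delta$.

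**Theorem C.1 (Ax [3, Theorem 3]).** *Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $C$. Let $a_1,\dots,a_n$ be $\mathbb Q$-linearly independent modulo $C$. Let $e_1,\dots,e_n$ be nonzero, with $\delta e_j=e_j\,\delta a_j$ for all $\delta\in\Delta$. Then every finite list $g$ that contains the $a_j$ and $e_j$ satisfies*

$$\operatorname{trdeg}_CC(g)\ge n+\operatorname{rank}(\delta g_i)_{\delta\in\Delta,\,i}.$$

Ax states this for $g=(a,e)$. The version above follows because, by the second fact, an element that raises the rank also raises the transcendence degree.

**C.2. Statement.** Fix a subfield $\Bbbk\subset\mathbb C$ and vectors

$$z,p\in\mathbb C^d,\qquad X\in(\mathbb C^\times)^d,\qquad\varphi\in\mathbb C^n,\qquad Y\in(\mathbb C^\times)^n,$$

where each $\varphi_j$ is algebraic over $\Bbbk(X,p)$. Let $L$ be the algebraic closure of $\Bbbk(X,p,Y)$. Call a derivation $\delta$ *admissible* if it kills $\Bbbk$ and $\delta Y_j=Y_j\,\delta\varphi_j$ for all $j$.

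We assume that $\partial_1,\dots,\partial_d$ and $\mathcal D$ are admissible derivations of $\mathbb C$, that each of them satisfies $\delta X_a=X_a\,\delta z_a$ for all $a$, and that:

- **(H1)** $\partial_ap_b=\mathbb 1\{a=b\}$, and no nontrivial rational combination of the $z_a$ is killed by all the $\partial_a$.
- **(H2)** $\mathcal Dp\in L^d$ and $\mathcal Dz-z\in L^d$.

These hypotheses are preserved by a unimodular change of the coordinates $z$, accompanied by the corresponding monomial change of $X$.

**Proposition C.2.** *There is a field $C$, with $\Bbbk\subset C\subset\mathbb C$, such that:*

*(i) the $2d$ numbers $X_a,p_a$ are algebraically independent over $C$;*

*(ii) if the $\varphi_j$ are pairwise distinct modulo $C$, then the $Y_j$ are linearly independent over $C$.*

**C.3. Averaging on one scale.** The first lemma passes from a linear flow with rationally independent frequencies to the whole torus that it generates.

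**Lemma C.3.** *Let $B\supset L$ be an algebraically closed field. Let $\delta\colon B\to B$ be an admissible derivation with kernel $C$, and let $J$ be a nonempty set of indices. Suppose that:*

- *$C$ contains all $p_a$, and all $X_a$ with $a\notin J$;*
- *$B$ is algebraic over $C(X,Y)$;*
- *$\delta X_a=c_aX_a$ for $a\in J$, where the $c_a\in C$ are $\mathbb Q$-linearly independent.*

*Then $\delta^2g=0$ implies $\delta g=0$. Moreover, for each $a\in J$, some admissible derivation $\theta$ of $B$ kills $C$ and satisfies $\theta X_b=\mathbb 1\{a=b\}X_b$ for all $b$.*

*Proof.* Choose $s$ with $\delta s=1$, in $B$ if possible and otherwise in a transcendental extension $B(s)$. Let $C'\supset C$ be the kernel of $\delta$ in $B(s)$. Write $X_J=(X_a)_{a\in J}$. Theorem C.1, applied to the pairs $(c_as,X_a)$, shows that $s,X_J$ are algebraically independent over $C'$.

Relabel so that $\varphi_1,\dots,\varphi_q$ is a maximal family that is $\mathbb Q$-linearly independent modulo $C$. These elements are algebraic over $C'(X_J)$, and $s$ is not. Hence the $c_as$ and $\varphi_1,\dots,\varphi_q$ are jointly $\mathbb Q$-linearly independent modulo $C'$. A second application of Theorem C.1 shows that

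$$s,\ X_J,\ Y_1,\dots,Y_q\quad\text{are algebraically independent over }C'.$$

For every other $j$, there are integers $N\ge1$ and $N_i$ such that

$$N\varphi_j-\sum_{i\le q}N_i\varphi_i\in C,\qquad\text{and hence}\qquad Y_j^N\prod_{i\le q}Y_i^{-N_i}\in C.\tag{C.1}$$

So $X_J,Y_1,\dots,Y_q$ is a transcendence basis of $B$ over $C$, and $s\notin B$. If $\delta^2g=0$ and $\delta g\ne0$, then $g/\delta g\in B$ has derivative $1$. This contradicts the choice of $s$.

Finally, define $\theta=X_a\,\partial/\partial X_a$ on the algebraic closure of $C(X_J)$, which contains every $\varphi_j$. Extend it to $B$ by setting $\theta Y_i=Y_i\,\theta\varphi_i$ for $i\le q$. It is admissible by (C.1). ∎

**C.4. Averaging on all scales.** Define

$$\Lambda=\{\ell\in\mathbb Z^d:\langle\ell,z\rangle\in L\}.$$

This subgroup is saturated, meaning that $\mathbb Z^d/\Lambda$ has no torsion.

**Lemma C.4.** *Let $\ell_0\in\mathbb Z^d\setminus\Lambda$. There is an admissible derivation $\theta$ of $\mathbb C$ such that:*

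- *$\theta$ kills $p$, and kills $\langle\ell,z\rangle$ for every $\ell\in\Lambda$;*
- *$\theta X_a=y_aX_a$ for all $a$, where $y\in\mathbb Q^d$ is orthogonal to $\Lambda$ but not to $\ell_0$.*

*Proof.* **Step 1: Expansion at infinity.** Let $K$ be the algebraic closure of $L(z)$. By (H2), $\mathcal D$ sends $z$, $X$ and $p$ into $K$. It therefore does the same for $\varphi$ and $Y$, and so $\mathcal DK\subset K$.

The element $t=\langle\ell_0,z\rangle$ is transcendental over $L$. Complete it to a transcendence basis $t,t_2,\dots,t_r$ of $K$ over $L$, choosing $t_2,\dots,t_r$ among the $z_a$. Let $B$ be the algebraic closure of $L(t_2,\dots,t_r)$. By the Newton–Puiseux theorem, $K$ embeds over $B(t)$ into the field of Puiseux series in $1/t$ with coefficients in $B$. Write $\deg$ for the leading exponent of $t$, with $\deg0=-\infty$.

For $\sigma\ge0$, the groups $\{\ell:\deg\langle\ell,z\rangle\le\sigma\}$ form a finite chain of saturated subgroups of $\mathbb Z^d$. Change coordinates to a basis adapted to this chain.

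Call an index $a$ *fast*, of *scale* $\sigma_a=\deg z_a$, if $\sigma_a>0$. In that case let $c_a\in B$ be the leading coefficient of $z_a$. Since the basis is adapted, the $c_a$ of any one scale are $\mathbb Q$-linearly independent.

Call the following elements of $B$ *slow*:

- the $p_a$ and $t_2,\dots,t_r$;
- the $\langle\ell,z\rangle$, for $\ell$ in a basis of $\Lambda$;
- the $X_a$ whose index is not fast.

By (H2), every slow element $g$ has $\deg\mathcal Dg\le0$.

**Step 2: The leading part of $\mathcal D$.** The admissible derivations $B\to B$ form a $B$-vector space $\mathcal T$, which is closed under commutators. List the slow elements first, followed by the fast $X_a$ in order of increasing scale. An element of $\mathcal T$ is determined by its values on this list.

Go through the list, and keep an element $g$ whenever the functional $\theta\mapsto\theta g$ on $\mathcal T$ is independent of those kept earlier. The kept functionals form a basis of the dual of $\mathcal T$. Write $\partial/\partial g$ for the dual basis. These derivations commute, since their commutators kill every kept element.

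Let $I$ be the set of fast indices $a$ for which $X_a$ was kept, and put $\theta_a=X_a\,\partial/\partial X_a$ for $a\in I$. The $\theta_a$ commute, and $\theta_a$ kills everything listed before $X_a$.

Extend the elements of $\mathcal T$ to Puiseux series coefficientwise. Each Puiseux coefficient of $\mathcal D|_B$ belongs to $\mathcal T$. Hence

$$\mathcal D=\sum_{g\text{ kept}}(\mathcal Dg)\frac{\partial}{\partial g}+(\mathcal Dt)\frac{\partial}{\partial t}$$

on $B(t)$, and therefore on its algebraic extension $K$. By (H2), this gives

$$\mathcal D=\sum_{a\in I}z_a\theta_a+\mathcal D_0,\qquad\text{where }\deg\mathcal D_0g\le\deg g\text{ for all }g\in K.\tag{C.2}$$

For each scale $\sigma$, set

$$\delta_\sigma=\sum_{a\in I,\ \sigma_a=\sigma}c_a\theta_a.$$

This derivation kills the slow elements and the $X_b$ of smaller scale. If $b$ has scale $\sigma$, then $X_b$ is killed by the $\theta_a$ of larger scale. Comparing coefficients of $t^\sigma$ in $\mathcal DX_b=X_b\,\mathcal Dz_b$ gives

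$$\delta_\sigma X_b=c_bX_b\qquad\text{for every $b$ of scale }\sigma.\tag{C.3}$$

**Step 3: Descending induction on the scale.** We prove three statements for each scale $\sigma$:

1. $\delta_\sigma c_b=0$ for every fast $b$.
2. Every index of scale $\sigma$ belongs to $I$.
3. If $g\in B$ and $\delta_\sigma^2g=0$, then $\theta_ag=0$ for every $a$ of scale $\sigma$.

Assume them for all scales larger than $\sigma$. To prove statement 1, fix a fast $b$ and write

$$z_b=\sum_{e\ge0}g_e\,t^{\sigma_b-e},\qquad g_0=c_b,$$

where $e$ runs over the nonnegative rationals. Put

$$\mu=\max_{a\in I}\deg(z_a\,\theta_az_b)-\sigma_b.$$

By the definition of $\mu$,

$$\theta_ag_e=0\qquad\text{whenever }a\in I\text{ and }e<\sigma_a-\mu.\tag{C.4}$$

If $\mu<\sigma$, this already gives $\delta_\sigma g_0=0$.

Suppose that $\mu\ge\sigma$. By (H2), $\deg\mathcal Dz_b=\sigma_b$. Apply (C.2) to $z_b$ and take the coefficient of $t^{\sigma_b+\mu}$. By (C.4), this gives

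$$\sum_{\text{scales }\tau\ge\mu}\delta_\tau g_{\tau-\mu}=0.\tag{C.5}$$

Let $\tau$ be the largest scale at which $\theta_ag_{\tau-\mu}\ne0$ for some $a\in I$ of that scale. It exists because the maximum that defines $\mu$ is attained. The terms of (C.5) with larger scale vanish.

Suppose that $\tau>\sigma$, and apply $\delta_\tau$ to (C.5). By induction, $\delta_\tau$ kills every $c_a$. By (C.4), the $\theta_a$ of scale $\tau$ kill $g_{\tau'-\mu}$ for all $\tau'<\tau$. Since the $\theta_a$ commute, $\delta_\tau$ kills all terms of (C.5) with smaller scale. What remains is $\delta_\tau^2g_{\tau-\mu}=0$. By statement 3 at scale $\tau$, this contradicts the choice of $\tau$.

Hence $\tau=\mu=\sigma$, and (C.5) reads $\delta_\sigma g_0=0$. This proves statement 1.

By induction, all indices of larger scale belong to $I$, so $\delta_\sigma$ kills their $X_b$. Together with (C.3) and statement 1, this lets us apply Lemma C.3 to $\delta_\sigma$, with $J$ the set of all indices of scale $\sigma$.

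For each $a\in J$, the lemma gives an element of $\mathcal T$ that sends $X_a$ to $X_a$ and kills the rest of our list. So $X_a$ was kept, which is statement 2, and this element is $\theta_a$. Thus $\theta_a$ kills $\ker\delta_\sigma$. The lemma also gives $\ker\delta_\sigma^2=\ker\delta_\sigma$, which proves statement 3.

**Step 4: Conclusion.** Since $\deg\langle\ell_0,z\rangle=1$, the vector $\ell_0$ has a nonzero coordinate at some fast index $a$. All fast coordinates of vectors in $\Lambda$ vanish. So any extension of $\theta_a$ to $\mathbb C$ has the required properties, with $y$ the $a$-th basis vector in the adapted coordinates. ∎

**C.5. Proof of Proposition C.2.** Let $m$ be the rank of $\Lambda$, and choose coordinates in which $\Lambda=\mathbb Z^m\times\{0\}$. By Lemma C.4, an integer vector that is orthogonal to all the vectors $y$ produced there lies in $\Lambda$. So these vectors span $\Lambda^\perp$.

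Choose $d-m$ linearly independent ones. Let $\Delta$ consist of the corresponding derivations together with $\partial_1,\dots,\partial_d$, and let $C$ be its common kernel. Every $\delta\in\Delta$ is admissible and satisfies $\delta X_a=X_a\,\delta z_a$ for $a\le m$.

By (H1), $z_1,\dots,z_m$ are $\mathbb Q$-linearly independent modulo $C$. After relabeling, complete them by $\varphi_1,\dots,\varphi_q$ to a maximal such family among $z_1,\dots,z_m,\varphi_1,\dots,\varphi_n$. As in (C.1), each $Y_j$ is a nonzero constant times a monomial in fixed roots of $X_1,\dots,X_m,Y_1,\dots,Y_q$. The exponents of this monomial are the coordinates of $\varphi_j$ modulo $C$.

Since $z_1,\dots,z_m\in L$, every element of the list $g=(z_1,\dots,z_m,\varphi,X,p,Y)$ is algebraic over

$$C(X,p,Y_1,\dots,Y_q).$$

The matrix of $\Delta$ applied to $(p,X)$ is block triangular, of rank $d+(d-m)$. Theorem C.1 therefore gives

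$$\operatorname{trdeg}_CC(g)\ge(m+q)+(2d-m)=2d+q.$$

So $X,p,Y_1,\dots,Y_q$ are algebraically independent over $C$, which proves (i). If the $\varphi_j$ are distinct modulo $C$, then the monomials are distinct, which proves (ii). ∎

## D Proof of Theorem 2

Let $\varphi_1,\dots,\varphi_n$ be the distinct functions $\varphi_\omega$ that occur in either oracle, and put $Y_j=e^{\varphi_j}$. Let $w_j,w_j'\ge0$ be their total weights in $\nu$ and $\nu'$. It suffices to show that $w=w'$.

Let $\Bbbk\subset\mathbb R$ be a countable field that contains $\lambda$ and the weights, and over which all means and covariances are semialgebraic functions of $X$. By quantifier elimination, their derivatives are semialgebraic over $\Bbbk$ too. We use two elementary facts.

- The value of such a function at $X$ is algebraic over $\Bbbk(X)$.
- If such a function vanishes at a point whose coordinates are algebraically independent over $\Bbbk$, then it vanishes near that point.

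Both hold because the signs of finitely many nonzero polynomials are locally constant at a point where none of them vanishes.

**Step 1: Choosing a point.** Let $A$ be the set of positive measure in the theorem. Let $\mathcal A$ be the smallest $\Bbbk$-algebra of analytic functions of $(z,p)$ that contains $z_a,X_a,p_a,\varphi_j,Y_j,H$ and is closed under partial derivatives. It is countable. For $f\in\mathcal A$, put

$$A_f=\{p\in A:f(\nabla\Psi(p),p)=0\}.$$

By the Lebesgue density theorem, almost every $p^\circ\in A$ is a density point of each $A_f$ that contains it. By Alexandrov's theorem [12, Theorem 14.25], for almost every $p^\circ$ there is a symmetric matrix $S$ such that

$$\nabla\Psi(p)=\nabla\Psi(p^\circ)+S(p-p^\circ)+o(|p-p^\circ|)$$

along points of differentiability. Fix a point $p^\circ\in A$ with both properties, and let $z^\circ=\nabla\Psi(p^\circ)$.

**Step 2: Constructing the derivations.** For $f\in\mathcal A$, define

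$$\partial_af=\Big(\frac{\partial f}{\partial p_a}+\sum_bS_{ab}\frac{\partial f}{\partial z_b}\Big)(z^\circ,p^\circ).$$

Suppose that $f(z^\circ,p^\circ)=0$. Then the linear form $\sum_a(\partial_af)(p_a-p_a^\circ)$ is $o(|p-p^\circ|)$ on a set of density one at $p^\circ$, so it is zero.

Thus $\partial_af$ depends only on the number $f(z^\circ,p^\circ)$. This defines a derivation on the ring of these numbers, which we extend to $\mathbb C$.

From now on, $z,X,p,\varphi,Y$ denote values at $(z^\circ,p^\circ)$. Each $\partial_a$ is admissible and satisfies $\partial_aX_b=X_b\,\partial_az_b$.

**Step 3: Checking (H1) and (H2).** Clearly $\partial_ap_b=\mathbb 1\{a=b\}$. Suppose that all the $\partial_a$ kill $\langle\ell,z\rangle$, where $\ell\in\mathbb Q^d$. Then $S\ell=0$. So whenever $f\in\mathcal A$ vanishes at our point, the function $\langle\ell,\nabla_pf\rangle\in\mathcal A$ does too. Applying this twice to $H$ gives

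$$\langle\ell,\nabla_p^2H\,\ell\rangle=0.$$

The matrix $\nabla_p^2H$ is the covariance of an exponential tilt of $\nu_x$, so it is positive definite. Hence $\ell=0$, and (H1) holds.

The equations $\partial_aH=0$ read $\nabla_pH+S\nabla_zH=0$. Put

$$\mathcal D=\lambda^{-1}\sum_a\frac{\partial H}{\partial z_a}\,\partial_a,\qquad M=\sum_jw_jY_j.$$

Since $S$ is symmetric, (3) gives

$$\mathcal Dp=\lambda^{-1}\nabla_z\log M-p,\qquad\mathcal Dz=z-\lambda^{-1}\nabla_p\log M.$$

The gradients of $\log M$ are rational expressions over $\Bbbk$ in the $Y_j$ and the derivatives of the $\varphi_j$. Their entries therefore lie in $L$, and (H2) holds.

**Step 4: Conclusion.** Let $C$ be the field given by Proposition C.2. Suppose that $\varphi_i-\varphi_j\in C$. This difference is a polynomial in $p$ without constant term, and its coefficients are algebraic over $\Bbbk(X)$. By part (i), all these coefficients vanish at $X$.

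Part (i) also says that the coordinates of $X$ are algebraically independent over $\Bbbk$. So the coefficient functions vanish near $X$, and by analyticity they vanish everywhere. Hence $i=j$.

By part (ii), the $Y_j$ are linearly independent over $\Bbbk$. But $H=H'$ at our point, which means that $\sum_j(w_j-w'_j)Y_j=0$. Therefore $w=w'$. ∎

## E Proof of Theorem 3

For a regular ground state, $\pi_\eta$ gives exponentially small mass to the complement of any neighborhood of $z^*$. Otherwise, Lemma 1 would produce an energy with another zero. So if the two ground states differ, one sample suffices for small $\eta$. We assume from now on that they coincide.

Write $\zeta=z-z^*$. Let $J$ be the Jacobian of the drift at $z^*$, and let $\Sigma$ be the covariance of the oracle there. Then

$$e^{H}=\sum_{\alpha,\beta}R_{\alpha\beta}\,\zeta^\alpha p^\beta=1+\langle J\zeta,p\rangle+\tfrac12\langle p,\Sigma p\rangle+\cdots.\tag{E.1}$$

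The omitted terms have total degree at least three and vanish at $p=0$.

On homogeneous polynomials of degree $j\ge1$, the operator $P\mapsto\langle J\nabla P,p\rangle$ is invertible. Indeed, its eigenvalues are sums of $j$ eigenvalues of $J$.

**Step 1: Finitely many Taylor coefficients determine the oracle.** By this invertibility, $H(z^*+\nabla\Psi(p),p)=0$ has a unique formal solution $\Psi$ that starts in degree two.

This solution converges. The point $(z^*,0)$ is hyperbolic for the Hamiltonian flow of $H$, with stable subspace $\{p=0\}$. Its local unstable manifold is therefore an analytic Lagrangian graph over $p$, contained in $\{H=0\}$, and this graph provides an analytic solution.

The Hessian $\Gamma$ of $\Psi$ at $0$ solves $J\Gamma+\Gamma J^\top+\Sigma=0$. So $\Gamma\succ0$, and $\Psi$ is convex near $0$. By Theorem 2, distinct oracles with the same $z^*$ have distinct series $\Psi$.

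Pairs of oracles of complexity at most $r$ are described by finitely many parameters, to which we add the coordinates of $x^*$ and $z^*$. Each Taylor coefficient of $\Psi-\Psi'$ is a rational function of these parameters. The recursion gives it a denominator that does not vanish for the pairs under consideration.

By Hilbert's basis theorem, the ideal generated by all the numerators is generated by those of order at most some $k\ge2$. Hence, for every such pair with $\nu\ne\nu'$, the series $\Psi$ and $\Psi'$ differ at some order $j$ with $2\le j\le k$.

**Step 2: Moment bounds.** Let $V$ be the positive definite quadratic form with $\langle\nabla V(\zeta),J\zeta\rangle=-|\zeta|^2$. In a small ball around $z^*$, Taylor's formula gives

$$\mathbb E[V(\zeta_1)^m-V(\zeta_0)^m\mid\zeta_0]\le-c\eta V^m+C(\eta^2V^{m-1}+\eta^{2m})$$

for each integer $m\ge1$. Under $\pi_\eta$, the complement of the ball contributes less than any power of $\eta$, by concentration and (2). Stationarity and induction on $m$ give $\mathbb EV^m=O(\eta^m)$. So all moments of $u=\zeta/\sqrt\eta$ stay bounded as $\eta\to0$.

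**Step 3: The Taylor coefficients appear in the cumulants.** For a polynomial $g$, expand the identity $\eta^{-1}\mathbb E[g(u_1)-g(u_0)]=0$ using (E.1). The conditional moments of the increment are smooth in $\zeta$ and grow polynomially, so Step 2 controls the Taylor remainders. For every $N$, we get

$$\sum_{i<N}\eta^{i/2}\,\mathbb E[\mathcal L_ig(u)]=O(\eta^{N/2}).\tag{E.2}$$

Here each $\mathcal L_i$ maps polynomials to polynomials, and $\mathcal L_0=\langle Ju,\nabla\rangle+\frac12\operatorname{tr}(\Sigma\nabla^2)$.

Every polynomial is a constant plus $\mathcal L_0g$ for some polynomial $g$. By induction on $N$, the moments of $u$ therefore have asymptotic expansions in $\sqrt\eta$. These expansions form the unique formal solution of (E.2) with total mass one.

We now exhibit this solution. We seek a formal series $\Phi(p,\eta)$, with $\Phi(0,\eta)=0$, such that

$$\sum_{\alpha,\beta}R_{\alpha\beta}\,p^\beta\,(\nabla_p\Phi+\eta\nabla_p)^\alpha1=1.\tag{E.3}$$

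This is the stationarity equation for the generating function $\mathbb Ee^{\langle p,\zeta\rangle/\eta}=e^{\Phi/\eta}$.

Give $p$ weight one and $\eta$ weight two, and write $\Phi=\sum_{i\ge2}\Phi_i$ by weight. The part of (E.3) of weight $i$ expresses $\langle J\nabla_p\Phi_i,p\rangle$ in terms of the earlier $\Phi_{i'}$. That expression vanishes at $p=0$, so we can solve for $\Phi_i$. Setting $\eta=0$ in (E.3) shows that $\Phi(\cdot,0)=\Psi$.

The series $\exp(\Phi(\sqrt\eta\,q,\eta)/\eta)$ has coefficients in $\mathbb R[[\sqrt\eta]]$. By (E.3), it generates a formal solution of (E.2) with mass one. By uniqueness, the cumulant tensor of $u$ of order $j\ge2$ equals

$$\eta^{j/2-1}\big(D^j\Psi(0)+o(1)\big).$$

**Step 4: The test.** By Steps 1 and 3, some cumulant of $u$ of order at most $k$ differs between $\pi_\eta$ and $\pi'_\eta$ by at least $c\,\eta^{k/2-1}$. Cumulants are polynomials in the moments, and the moments are bounded. So some moment of order at most $k$ differs by at least $c'\eta^{k/2-1}$.

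The corresponding monomial has bounded variance under both laws. By Chebyshev's inequality, its empirical mean over $O(\eta^{2-k})$ independent samples distinguishes them with error at most $1/4$. ∎
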